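# The Exact Price of Parsimony in Program Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Freivalds asked that a learning machine converge to a program within a computable factor of minimal size, and Kinber found learnable classes for which this is impossible. Case, Jain and Suraj obtained infinite hierarchies by allowing limit-computable factors. We determine how much parsimony a *given* class forces a learner to give up.

Suppose the Cantor–Bendixson analysis of the class is computable, and its height has leading exponent $\delta$. For targets with $n$-bit programs, the optimal worst-case length of the final program is $B_\delta(n\pm O(1))$, where $B_\delta$ is the Busy Beaver function iterated $\delta$ times. If the class has a nonempty perfect kernel, the optimum is the Busy Beaver function relative to the halting problem. Neither a fixed number of anomalies nor a non-high oracle lowers these bounds, whereas every high oracle permits minimal programs.

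Familiar classes, such as the monomial ideals, thereby receive exact positions in the parsimony hierarchy. The same scale governs learning of languages from positive data, where a rank defined by a game replaces the Cantor–Bendixson rank.

## 1 Introduction

A short explanation of data is usually preferred to a long one, but this preference conflicts with learning in the limit. Freivalds [Fre75] introduced the criterion **Mex**, under which the final program is bounded by a computable function of the least correct program. Kinber [Kin74] showed that this is a proper restriction. Chen [Che82] showed that classes learnable with a constant number of mind changes satisfy it, and that the functions of finite support do not.

Case, Jain and Suraj [CJS95] allowed the bounding function to be computed in the limit, with an ordinal counter limiting its revisions. They obtained infinite hierarchies, separated by classes of functions that encode their own programs. Ambainis, Case, Jain and Suraj [ACJS04] refined these hierarchies and proved some of them tight.

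These results compare criteria. They leave open the question that motivates the criteria: *given a learning problem, how long must the final programs be, and what feature of the problem decides this?*

Theorem 1 answers this question for every class whose Cantor–Bendixson analysis is computable. The answer is topological, and the upper and lower bounds differ by a constant number of bits in the argument. Let $B(n)$ be, essentially, the largest output of an $n$-bit program, and let $B_\infty$ be its analogue for limit computations. Some instances follow, with $n$ standing for $n\pm O(1)$.

| Class, learned from complete data | Optimal length of the final program |
|---|---|
| classes of finite height | $n$ |
| non-increasing sequences of natural numbers | $B(n)$ |
| monomial ideals in $k$ variables | $B$ iterated $k-1$ times on $n$ |
| subword-closed binary languages | $B$ iterated $B(n)+1$ times on $n$ |
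| polynomials; regular languages; functions of finite support | $B_\infty(n)$ |

The lower bounds hold for all large $n$ and assume no effectiveness of the bounding function. In particular there is a gap. A class covered by the theorem is either learnable within an additive constant of minimal length, or forces a Busy Beaver blow-up.

We use several earlier ideas.

- The link between derived sets and mind changes is due to Apsītis [Aps94] and Luo and Schulte [LS06].
- Lemma 1 is the device behind Chen's theorem. The diagonalization in Section 5 descends from those of [Che82, CJS95].
- Our transfinite iteration follows the controlled-sequence approach to subrecursive hierarchies [BCW94, Sch16]. Its finite levels parallel the theorem of Anderson and Csima [AC14] relating the $k$-th bounded jump to level $\omega^k$ of the Ershov hierarchy.
- Adleman and Blum [AB91] proved that exactly the high oracles permit learning all computable functions. By Theorem 1, such an oracle is already needed to learn the non-increasing sequences with nearly minimal programs.

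Section 3 states the main theorem, and Sections 4 and 5 prove it. Section 6 gives applications, and Section 7 treats languages.

## 2 Notation

$N$ is the set of natural numbers. We identify numbers with binary strings in length-lexicographic order, so $|x|=\lfloor\log_2(x+1)\rfloor$. The segment $(f(0),\dots,f(n-1))$ is written $f[n]$. We write $\eta=^a f$ if $\eta$ differs from $f$, or is undefined, on at most $a$ arguments. Throughout, $a\in N$.

We fix an acceptable programming system $\varphi$ with Blum complexity measure $\Phi$. The domain of $\varphi_p$ is $W_p$. We assume that $\varphi$ is optimal in Kolmogorov's sense: every effective system translates into it with an additive increase in length. Thus, for a partial function computed uniformly from $p,k_1,\dots,k_r$, we can effectively find a program of length at most

$$|p|+2(|k_1|+\dots+|k_r|)+O(1). \tag{1}$$

Optimality serves only to make the constants additive. The criteria in Definition 2 do not depend on the acceptable system.

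$\mathrm{MinProg}(f)$ is the least program for $f$, and $K(f)=|\mathrm{MinProg}(f)|$. A set $A$ is *high* if $\emptyset''\le_T A'$. Other notation follows [Rog67].

## 3 Cost and Degree

### 3.1 Identification criteria

A learning machine $\mathbf M$ computably maps finite segments to programs. It may output "?" before its first conjecture. We write $\mathbf M(f)$ for $\lim_n\mathbf M(f[n])$.

**Definition 1** $\mathbf M$ *$\mathbf{Ex}^a$-identifies* $\mathcal S$ if, for all $f\in\mathcal S$, $\mathbf M(f)$ exists and $\varphi_{\mathbf M(f)}=^a f$ [Gol67, CS83]. For $a=0$ we say *identifies*. The *cost* of $\mathbf M$ on $\mathcal S$ is

$$\mathrm{cost}_{\mathbf M}(n)=\max\{|\mathbf M(f)| : f\in\mathcal S,\ K(f)\le n\},$$

where $\max\emptyset=0$.

**Definition 2** ([Fre75, Che82, CJS95]) Suppose some $\mathbf M$ $\mathbf{Ex}^a$-identifies $\mathcal S$, with $\mathbf M(f)\le g(\mathrm{MinProg}(f))$ for all $f\in\mathcal S$, where $g$ is non-decreasing. Then $\mathcal S$ belongs to

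- $\mathbf{Mex}^a$, if $g$ is computable;
- $\mathbf{LimMex}^a$, if $g$ is the pointwise limit of a computable approximation;
- $\mathbf{Lim}_\alpha\mathbf{Mex}^a$, if moreover each argument has a computable non-increasing ordinal counter that starts at $\alpha$ and drops whenever the approximation changes.

The superscript $0$ is omitted.

### 3.2 Iterating the Busy Beaver function

Put

$$B(n)=\max\bigl(\{2^n\}\cup\{\varphi_p(0): |p|\le n,\ \varphi_p(0)\!\downarrow\}\bigr).$$

The $i$-fold iterate of $B$ is $B^i$.

Let $v_s(q)=\varphi_q(t)$ for the greatest $t\le s$ such that $\Phi_q(0),\dots,\Phi_q(t)\le s$. If there is no such $t$, let $v_s(q)=0$. Put

$$B_\infty(n)=\max\bigl(\{2^n\}\cup\{\lim_s v_s(q): |q|\le n,\ \text{the limit exists}\}\bigr).$$

Up to a constant shift of the argument, $B_\infty$ is $B$ relative to $\emptyset'$. For large $n$, both maxima are attained by programs, because $2^n$ has a description of length $O(\log n)$.

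Let $(\Lambda,\prec)$ be a computable well-ordering of type $\delta$, with $\Lambda\subseteq N$. If $\delta>0$, we assume its least element is the number $0$. A *term* is an expression

$$\omega^\delta k_0+\omega^{\beta_1}k_1+\dots+\omega^{\beta_r}k_r,$$

where $\beta_1\succ\dots\succ\beta_r$ lie in $\Lambda$, $k_0\ge0$, and the other coefficients are positive integers. Each ordinal below $\omega^{\delta+1}$ has exactly one term. We code terms effectively so that the code is at least as large as every $k_i$ and every number $\beta_i$.

**Definition 3** A sequence $\beta_1\succ\dots\succ\beta_r$ in $\Lambda$ is *$n$-controlled* if $\beta_i\le B^i(n)$, as numbers, for each $i$. Let $\ell(n)$ be the greatest length of such a sequence, and put

$$B_\delta(n)=B^{\ell(n)}(n).$$

For $\delta>0$, the greatest length is attained by the *greedy* sequence, which always takes the $\prec$-greatest permitted element. That sequence ends at $0$, and by induction it lies termwise above every other $n$-controlled sequence.

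The function $B_\delta$ is non-decreasing, and $B_0(n)=n$. For finite $k$ and large $n$, $B_k(n)=B^k(n)$. For the usual ordering of $N$, $B_\omega(n)=B^{B(n)+1}(n)$. For infinite $\delta$, the symbol $B_\delta$ always refers to the ordering $\Lambda$ in use.

### 3.3 The main theorem

A function is *isolated* in a class if it is the only member extending one of its initial segments. Let $\mathcal S^{(0)}=\mathcal S$. Obtain $\mathcal S^{(\alpha+1)}$ by removing the isolated members of $\mathcal S^{(\alpha)}$, and take intersections at limits.

The functions never removed form the *kernel*. Every other $f\in\mathcal S$ has a *rank* $\mathrm{rk}(f)$, the greatest $\alpha$ with $f\in\mathcal S^{(\alpha)}$. If the kernel is empty, the *height* $\mathrm{ht}(\mathcal S)$ is the least $\alpha$ with $\mathcal S^{(\alpha)}=\emptyset$.

**Definition 4** Let $\mathcal S\neq\emptyset$. Its *degree* is $\infty$ if its kernel is nonempty. Otherwise its degree is the ordinal $\delta$ with $\omega^\delta\le\mathrm{ht}(\mathcal S)<\omega^{\delta+1}$.

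We call $\mathcal S$ *effectively ranked* if $\mathcal S=\{f_0,f_1,\dots\}$ for a uniformly computable sequence satisfying the appropriate condition below.

- For degree $\infty$: the indices of the members of the kernel form an r.e. set.
- For an ordinal degree $\delta$: for some $\Lambda$ of type $\delta$, one can compute from $j$ the term for $\mathrm{rk}(f_j)$ and a number $n_j$ such that $f_j[n_j]$ isolates $f_j$ in $\mathcal S^{(\mathrm{rk}(f_j))}$.

**Theorem 1** Let $\mathcal S$ be effectively ranked, of degree $\delta$ (an ordinal or $\infty$).

(a) Some $\mathbf M$ identifies $\mathcal S$ with $\mathrm{cost}_{\mathbf M}(n)\le B_\delta(n+c)$ for some $c$ and all $n$.

(b) If $\delta>0$, every $\mathbf M$ that $\mathbf{Ex}^a$-identifies $\mathcal S$ has $\mathrm{cost}_{\mathbf M}(n+c)>B_\delta(n)$ for some $c$ and all large $n$.

(c) If $\delta>0$, there is a $c$, depending only on $\mathcal S$ and $a$, with the following property. If $\mathbf M$ uses a non-high oracle and $\mathbf{Ex}^a$-identifies $\mathcal S$, then $\mathrm{cost}_{\mathbf M}(n+c)>B_\delta(n)$ for infinitely many $n$.

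(d) With any high oracle, $\mathcal S$ can be identified by minimal programs.

## 4 Upper Bounds

We number the conjectures of a machine from $0$, counting a new one at each mind change.

**Lemma 1** For every $\mathbf M$ there are $\mathbf M'$ and $c$ such that, if $\mathbf M$ identifies $f$ with $t$ mind changes, then $\mathbf M'$ identifies $f$ and
$$|\mathbf M'(f)|\le K(f)+2|t|+c.$$

PROOF. Let the program $r(p,t)$ feed $\varphi_p(0),\varphi_p(1),\dots$ to $\mathbf M$, wait for conjecture number $t$, and run that conjecture. By (1), $|r(p,t)|\le|p|+2|t|+c$.

On input $f[s]$, the machine $\mathbf M'$ finds the number $t$ of the current conjecture of $\mathbf M$ and the segment $\sigma$ on which it was issued. It outputs $r(p,t)$ for the least $p\le s$ that computes all values of $\sigma$ within $s$ steps. If there is no conjecture or no such $p$, it outputs $0$.

Both $\sigma$ and $t$ stabilize. Hence $p$ converges to the least program whose function extends $\sigma$. This $p$ is at most $\mathrm{MinProg}(f)$, and $r(p,t)$ computes $f$. ∎

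The next lemma bounds the length of a descent through the ordinals that a short program can generate.

**Lemma 2** Let $\delta>0$ be an ordinal, $k\in N$, and $\psi$ partial computable. There is a $c$ such that, whenever $\psi(p,0)>\dots>\psi(p,t)$ are terms below $\omega^\delta k$, we have $t\le B_\delta(|p|+c)$.

PROOF. Write $\alpha_i=\psi(p,i)$. Say that $i$ is *settled at* $\beta$ if $\alpha_i$ and $\alpha_t$ have the same coefficients at all exponents from $\beta$ upward. Terms are ordered lexicographically, so all indices after a settled one are settled too.

Let $i_0$ be the least index settled at $\delta$. If $i_j<t$, let $\beta_{j+1}$ be the greatest exponent at which $\alpha_{i_j}$ and $\alpha_t$ differ, and let $i_{j+1}$ be the least index settled at $\beta_{j+1}$. This gives
$$i_0<\dots<i_r=t,\qquad \beta_1\succ\dots\succ\beta_r.$$
Put $z_j=p+i_j+\mathrm{code}(\alpha_{i_j})$.

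We can compute $z_0$ from $p$ and the coefficient of $\omega^\delta$ in $\alpha_t$, which is below $k$. So $z_0\le B(n)$, where $n=|p|+c$ and $c$ is large enough.

Let $b$ be the coefficient of $\alpha_t$ at $\beta_{j+1}$. The corresponding coefficient of $\alpha_{i_j}$ is greater than $b$. Hence both $b$ and $\beta_{j+1}$ are at most $z_j$. Moreover, $i_{j+1}$ is the first index after $i_j$ whose term has coefficient $b$ at $\beta_{j+1}$. So $z_{j+1}$ can be computed from $p,i_j,\beta_{j+1},b$. By (1),
$$z_{j+1}\le B(7|z_j|+c'),$$
where $c'$ depends only on $\psi$.

Take $c$ so large that $7|z|+c'\le z$ for all $z\ge2^c$. Induction gives $z_j\le B^{j+1}(n)$. Thus $\beta_j\le z_{j-1}\le B^j(n)$, and $\beta_1,\dots,\beta_r$ is $n$-controlled.

*Case 1: $r>0$ and $\beta_r=0$.* Then $\alpha_{i_{r-1}}$ and $\alpha_t$ differ only in their finite parts. Hence $t\le z_{r-1}\le B^r(n)\le B_\delta(n)$.

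*Case 2: otherwise.* Appending $0$ gives a longer controlled sequence, so $\ell(n)\ge r+1$. Hence $t\le z_r\le B^{r+1}(n)\le B_\delta(n)$. ∎

Following [FS93], say that $\mathbf M$ *counts down from* $\alpha$ on $\mathcal S$ if it computably attaches a term $\le\alpha$ to each new conjecture, and these terms strictly decrease along each $f\in\mathcal S$.

**Theorem 2**

(a) If $\mathcal S$ is identified by a machine counting down from a term $\alpha<\omega^{\delta+1}$, then it is identified at cost at most $B_\delta(n+O(1))$.

(b) Every machine has cost at most $B_\infty(n+O(1))$ on every class it identifies.

PROOF. (a) If $\delta=0$, the number of mind changes is bounded by a constant, and Lemma 1 suffices.

If $\delta>0$, let $\psi(p,i)$ be the term attached to conjecture $i$ on $\varphi_p$. Lemmas 1 and 2 give cost at most $n+2|B_\delta(n+c)|+c$. Since $B_\delta$ is non-decreasing and $B_\delta(x)\ge2^x$, this is at most $B_\delta(n+c')$ for a suitable $c'$.

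(b) If $\varphi_p=f$, then $\mathbf M(f)$ is the limit of a sequence computed uniformly from $p$. Apply (1). ∎

## 5 Lower Bounds

We isolate the property of a class that the lower bound needs.

**Definition 5** Let $\delta>0$ be an ordinal. A *$\delta$-ladder* in $\mathcal S$ is a uniformly computable sequence $(f_j)$ in $\mathcal S$, with a decidable relation $j\Vdash\alpha$ between indices and terms $\alpha<\omega^\delta$, such that:

- (L1) for every $\alpha<\omega^\delta$, some $j\Vdash\alpha$;
- (L2) if $j\Vdash\alpha$ and $\alpha'<\alpha$, then $j\Vdash\alpha'$, and every initial segment of $f_j$ is extended by some $f_{j'}\ne f_j$ with $j'\Vdash\alpha'$.

An *$\infty$-ladder* is a uniformly computable sequence in $\mathcal S$ whose range has no isolated member.

The diagonalization must defeat all programs of length up to $B_\delta(n)$, although it cannot compute this number. It works with an approximation whose revisions are paid for by descending the ladder.

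**Lemma 3** Let $\delta>0$ be an ordinal. From $x$ and $s$ one can compute a number $m_s(x)$ and a term $\pi_s(x)<\omega^\delta$ with finite part $0$, such that:

(a) $\pi_{s+1}(x)\le\pi_s(x)$, with strict inequality if $m_{s+1}(x)\ne m_s(x)$;

(b) $\lim_s m_s(B(n))=B_\delta(n)$.

PROOF. Define $b_s(y)$ like $B(y)$, but using only programs $p$ with $\Phi_p(0)\le s$. Let $u_s(y)$ be the number of the remaining programs of length at most $y$.

Put $x_1=x$, and let $\beta_1$ be the $\prec$-greatest element of $\Lambda$ that is at most $x_1$ as a number. While $\beta_i\ne0$, put $x_{i+1}=b_s(x_i)$, and let $\beta_{i+1}$ be the $\prec$-greatest element below $\beta_i$ that is at most $x_{i+1}$. The process ends with some $\beta_r=0$. Define
$$m_s(x)=x_r,\qquad \pi_s(x)=\sum_{1\le i<r}\omega^{\beta_i}\,u_s(x_i).$$

If $u_{s+1}(x_i)=u_s(x_i)$ for all $i<r$, nothing changes at $s+1$. Otherwise take the least $i$ at which this count drops. Then $x_1,\dots,x_i$ and $\beta_1,\dots,\beta_i$ are unchanged, as are the coefficients preceding the $i$-th. The $i$-th coefficient drops, and all later exponents lie below $\beta_i$. This proves (a).

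For $x=B(n)$ and large $s$, we have $x_i=B^i(n)$ and the $\beta_i$ form the greedy $n$-controlled sequence. This proves (b). ∎

Fix $a$ and a $\delta$-ladder.

- For ordinal $\delta$, call $q$ a *seed* if $\varphi_q(0)\!\downarrow$, and put $m_s=m_s(\varphi_q(0))$ and $\pi_s=\pi_s(\varphi_q(0))$.
- For $\delta=\infty$, call $q$ a *seed* if $\lim_s v_s(q)$ exists, and put $m_s=v_s(q)$.

In both cases the seeds form a set r.e. in $\emptyset'$, and $m=\lim_s m_s$ exists for every seed. For all large $n$, some seed of length at most $n$ has $m=B_\delta(n)$.

The following construction takes a seed as input. At each stage it may also receive a *signal*. It maintains a *target* $f_j$, a *committed* initial segment $\sigma$ of the target, and a count $h(p)\le a+1$ of the errors forced on each program $p$. Put
$$\lambda=\sum_{|p|\le m_s}(a+1-h(p)),$$
evaluated with the current counts. When $\delta=\infty$, all conditions involving $\Vdash$ are omitted.

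Initially $\sigma$ is empty, all counts are $0$, and $j$ is the least index with $j\Vdash\pi_0+\lambda$.

**Begin Stage $s$**

1. Search for $p$ with $|p|\le m_s$ and $h(p)\le a$, and for $j',y\le s$, such that
   - $f_{j'}$ extends $\sigma$, and $y$ is outside the domain of $\sigma$;
   - $j'\Vdash\pi_s+(\lambda-1)$;
   - $\Phi_p(y)\le s$ and $\varphi_p(y)\ne f_{j'}(y)$.
2. If the search succeeds, take the least such triple. Set $j=j'$ and $\sigma=f_{j'}[y+1]$, and increase $h(p)$ by one.
3. If the search fails and this stage is signalled, extend $\sigma$ by the next value of $f_j$.

**End Stage $s$**

**Lemma 4** For every seed and every pattern of signals, the index $j$ stabilizes. Let $f$ be the final target.

(a) If infinitely many stages are signalled, the union of the committed segments is $f$.

(b) Otherwise, no $p$ with $|p|\le m$ satisfies $\varphi_p=^a f$.

PROOF. First, $j\Vdash\pi_s+\lambda$ holds at the start of each stage. Step 2 preserves this relation. If $\pi_{s+1}=\pi_s$, then $m_{s+1}=m_s$, so passing to the next stage preserves it too. If $\pi_{s+1}<\pi_s$, then $\pi_{s+1}+k<\pi_s$ for every finite $k$, and (L2) applies.

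The sequence $(m_s)$ is bounded, and each program is used in step 2 at most $a+1$ times. So step 2 acts finitely often, and $j$ stabilizes. Part (a) follows from step 3.

For (b), go to a stage after which $\sigma$, $j$, $m_s$, $\pi_s$ and all counts are constant. Let $|p|\le m$.

*Case 1: $h(p)=a+1$.* Then $\varphi_p$ disagrees with $\sigma$, and so with $f$, at $a+1$ distinct arguments.

*Case 2: $h(p)\le a$.* Then $\lambda\ge1$. By the ladder property, there are infinitely many $y$ beyond $\sigma$ at which some $f_{j'}$ with $j'\Vdash\pi_s+(\lambda-1)$ first differs from $f$. If $\varphi_p(y)$ were defined at such a $y$, it would differ from $f(y)$ or from $f_{j'}(y)$. The search would then succeed at a later stage, with $j$ or with $j'$. So $\varphi_p$ is undefined at infinitely many arguments. ∎

**Theorem 3** If $\mathcal S$ contains a $\delta$-ladder, then parts (b) and (c) of Theorem 1 hold for $\mathcal S$.

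PROOF. Code a pair $(n,q)$ with $|q|\le n$ by the string $w=0^{n-|q|}1q$ of length $n+1$. Suppose the signals are given by a fixed computable rule depending on $w$ and the state of the construction. Then the union of the committed segments is partial computable uniformly in $w$.

When $q$ is a seed, write $f_w$ for the final target and $m(w)$ for $m$. By (1) and Lemma 4(a), there is a constant $c$ such that

$$\text{infinitely many signals}\ \Longrightarrow\ K(f_w)\le n+c. \tag{2}$$

*Part (b).* Signal stage $s$ if $\mathbf M(f_j[s])$ is a program of length greater than $m_s$, where $f_j$ is the current target. For large $n$, choose a seed with $m(w)=B_\delta(n)$.

Since $f_w\in\mathcal S$, the machine converges on it to some $p$ with $\varphi_p=^a f_w$. If $|p|\le m(w)$, only finitely many stages are signalled, contrary to Lemma 4(b). So $|p|>B_\delta(n)$, and almost all stages are signalled. By (2), $K(f_w)\le n+c$. Hence $\mathrm{cost}_{\mathbf M}(n+c)>B_\delta(n)$.

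*Part (c).* Write $n=\langle e,i\rangle$, and signal the stages at which a new element enters $W_e$. This rule does not mention a learner, so neither does the constant $c$ in (2).

Suppose $\mathbf M$, with oracle $A$, $\mathbf{Ex}^a$-identifies $\mathcal S$ and has $\mathrm{cost}_{\mathbf M}(n+c)\le B_\delta(n)$ for all large $n$. We claim that $W_e$ is infinite if and only if

$$|\mathbf M(f_w)|\le m(w)\ \text{ for some $w$ coding $(\langle e,i\rangle,q)$ with $q$ a seed.} \tag{3}$$

If $W_e$ is finite, Lemma 4(b) excludes (3). If $W_e$ is infinite, take a large $n=\langle e,i\rangle$ and a seed with $m(w)=B_\delta(n)$. Then (2) and the assumed cost bound give (3).

The oracle $\emptyset'$ enumerates the seeds. For each seed it computes $m(w)$ and the final index of $f_w$, since these are limits of convergent computable sequences. Then $A'$ computes $\mathbf M(f_w)$, which exists because $f_w\in\mathcal S$.

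By (3), the set $\{e: W_e\text{ is infinite}\}$ is r.e. in $A'$. Its complement is r.e. in $\emptyset'$. The set is $\Pi_2$-complete, so $\emptyset''\le_T A'$. ∎

PROOF OF THEOREM 1. (a) For $\delta=\infty$, apply Theorem 2(b) to the machine that conjectures the first $f_j$ consistent with the data.

For ordinal $\delta$, use the following machine. It keeps a conjecture until the data contradict it. When it has no unrefuted conjecture on $f[s]$, it looks for $j\le s$ with $n_j\le s$ and $f_j[s]=f[s]$. If it finds one, it conjectures a program for $f_j$ and attaches the term $\mathrm{rk}(f_j)$. Otherwise it repeats its previous output.

Any later conjecture is a different function extending $f_j[n_j]$, and so has smaller rank. The machine therefore counts down from $\mathrm{ht}(\mathcal S)$. On $f\in\mathcal S$ a first conjecture is made, and every wrong conjecture is eventually replaced. So the machine identifies $\mathcal S$, and Theorem 2(a) applies.

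(b), (c) For ordinal $\delta$, the relation $j\Vdash\alpha\iff\alpha\le\mathrm{rk}(f_j)$ is a $\delta$-ladder. For $\delta=\infty$, an enumeration of the kernel is a ladder. Apply Theorem 3.

(d) A high oracle computes a pointwise convergent approximation to the set of total programs. On $f[s]$, output the least $p\le s$ that currently appears total and is not seen within $s$ steps to contradict the data (or $0$, if there is none). This converges to $\mathrm{MinProg}(f)$. ∎

## 6 Consequences

### 6.1 Natural classes

Say that $\mathcal S$ *has price* $B_\delta$ if the conclusions of Theorem 1 hold for it. Sets are presented by their characteristic functions, under a computable coding of the domain.

To compute ranks we use a standard criterion. An ordinal-valued function $\rho$ on $\mathcal S$ equals $\mathrm{rk}$ if both conditions below hold.

- (R1) Each $f\in\mathcal S$ has an initial segment whose other extensions in $\mathcal S$ all have smaller $\rho$.
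- (R2) For each $\alpha<\rho(f)$, every initial segment of $f$ has an extension $g\ne f$ in $\mathcal S$ with $\rho(g)\ge\alpha$.

Indeed, induction then gives $\mathcal S^{(\alpha)}=\{f:\rho(f)\ge\alpha\}$.

**Theorem 4**

(a) For every computable well-ordering of type $\delta$, the non-increasing sequences of terms below $\omega^\delta$ have price $B_\delta$. In particular, the non-increasing sequences of natural numbers have price $B$.

(b) For $k\ge1$, the monomial ideals in $k$ variables have price $B_{k-1}$.

(c) The binary languages closed under deletion of letters have price $B_\omega$.

(d) The functions of finite support, the regular languages, and the integer polynomials that are nonnegative on $N$ each have price $B_\infty$.

PROOF. (a) Enumerate these sequences by finite lists whose last entry is repeated forever. The eventual value satisfies (R1) and (R2), and the list itself is an isolating segment. So the class is effectively ranked, of height $\omega^\delta$.

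(b) By complementation, we may work with the downward closed sets $U\subseteq N^k$. By Dickson's lemma, each is specified by the finite set of minimal points outside it.

A *flat* of dimension $d$ is obtained by letting $d$ coordinates range over $N$ and fixing the others. Let $b$ exceed all coordinates of the minimal points outside $U$. If a flat lies in $U$, it remains in $U$ when we free its fixed coordinates of value at least $b$. So the maximal flats of $U$ have all fixed coordinates below $b$. They are finite in number, they cover $U$, and they can be computed. (They are the standard pairs of [STV95].)

Let $c_d$ count the maximal flats of dimension $d$, and put
$$\rho(U)=\omega^{k-1}c_k+\dots+\omega c_2+c_1.$$
Cornulier [Cor09] obtains a similar rank formula for ideals of rings. We verify this one directly.

For (R1), take a segment covering the minimal points outside $U$ and the maximal flats of dimension $0$. Let $V\ne U$ be downward closed and agree with $U$ on that segment. Then $V\subset U$. Let $d\ge1$ be the greatest dimension of a maximal flat of $U$ not contained in $V$.

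A maximal flat of $V$ of dimension at least $d$ lies in some maximal flat $G$ of $U$. It equals $G$: by dimension if $\dim G=d$, and because $G\subseteq V$ if $\dim G>d$. Thus no count above dimension $d$ increases, and the count in dimension $d$ drops. Hence $\rho(V)<\rho(U)$.

For (R2), suppose $\rho(U)>0$, and let $d\ge1$ be least with $c_d>0$. Choose a maximal flat $F$ of dimension $d$, with free coordinates $I$. Choose it so that its vector of fixed coordinates is maximal among the maximal flats with the same $I$. For $t>b$, let $z_t$ be the point of $F$ whose free coordinates all equal $t$, and put
$$U_t=U\setminus\{y:y\ge z_t\}.$$
These downward closed sets differ from $U$ and converge to it.

No other maximal flat contains a point $y\ge z_t$. Such a flat would have a set of free coordinates $I'\supseteq I$. Equality contradicts the choice of $F$. If $I'\supsetneq I$, lowering its fixed coordinates gives a flat in $U$ properly containing $F$, which is also impossible. So all the other maximal flats survive in $U_t$. This proves (R2) if $d=1$.

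If $d>1$, fix $i\in I$. For $b\le v<t$, the slice $\{y\in F:y_i=v\}$ lies in $U_t$. Any maximal flat of $U$ containing the slice has coordinate $i$ free, and so equals $F$. The slice is therefore maximal in $U_t$. Thus one flat of dimension $d$ is replaced by at least $t-b$ flats of dimension $d-1$, which proves (R2).

The class is effectively ranked, uniformly in $k$, and has height $\omega^{k-1}+1$.

(c) For the upper bound, conjecture the full language, with term $\omega^\omega$, until some nonmember $w$ appears. A word with at least $2|w|$ maximal blocks of equal letters contains $w$ as a subword. So, with $d=2|w|+1$, every member has the form
$$\xi(x)=0^{x_1}1^{x_2}0^{x_3}\cdots 0^{x_d},\qquad x\in N^d.$$

The preimage of the language under $\xi$ is downward closed. Run on it the counting-down machine for (b), whose terms lie below $\omega^\omega$. Convert each conjecture into a decision procedure for its image under $\xi$. This is effective, since the finitely many preimages of a word can be listed. Theorem 2(a) applies.

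For the lower bound, put $\eta(x)=0^{x_1}10^{x_2}1\cdots10^{x_d}$. For $x,y\in N^d$, the word $\eta(x)$ is a subword of $\eta(y)$ exactly when $x\le y$. For downward closed $U\subseteq N^d$, let $L(U)$ consist of all subwords of words in $\eta(U)$.

A word $w$ lies in $L(U)$ exactly when it is a subword of $\eta(x)$ for some $x\in U$ with coordinate sum at most $|w|$. So, for each $d$, the map $U\mapsto L(U)$ is computable, continuous and injective. Index these languages by the pairs $(d,U)$, and put $(d,U)\Vdash\alpha$ if $\alpha\le\rho(U)$. By (b), this is an $\omega$-ladder. Theorem 3 applies. The proof of Theorem 1(d) works for every class.

(d) Each class is uniformly computable and has no isolated member. For polynomials, adding $x(x-1)\cdots(x-n+1)$ gives a different member with the same first $n$ values. The other two classes are closed under changing a single value to $0$ or $1$. ∎

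### 6.2 Position in the parsimony hierarchy

**Corollary 1** Let $g$ be any non-decreasing function. The following are equivalent.

(a) Every identifiable class can be identified at cost at most $g(n+O(1))$ for large $n$.

(b) The functions of finite support can be so identified.

(c) $B_\infty(n)\le g(n+O(1))$ for large $n$.

Every such $g$ computes $\emptyset''$.

PROOF. The equivalence follows from Theorems 2(b) and 4(d).

If $W_e$ is finite, the last stage at which it grows is at most $B_\infty(|e|+O(1))$. So $g$ computes from $e$ a stage after which $W_e$, if finite, never grows. Applied to sets with at most one element, this decides $\emptyset'$. Then $\emptyset'$ decides whether $W_e$ grows after that stage, and hence whether $W_e$ is finite. ∎

Thus the doubly limiting factors of [CJS95, Proposition 2] cannot be improved.

**Corollary 2** Let $\mathcal S$ be effectively ranked.

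(a) $\mathcal S\in\mathbf{Mex}^a$ if and only if $\mathcal S$ has finite height. In that case it can be identified at cost $n+O(1)$.

(b) $\mathcal S\in\mathbf{LimMex}^a$ if and only if its kernel is empty.

PROOF. For ordinal $\delta>0$, the function $B_\delta$ is computable in $\emptyset'$ and eventually exceeds every computable function. By Corollary 1, no $\emptyset'$-computable function dominates a shift of $B_\infty$. Apply Theorem 1. ∎

In the next theorem and its corollary, all ordinals, including counter values, are below $\varepsilon_0$ and are written in the usual Cantor normal form notation.

**Theorem 5** Let $\mathcal S$ be effectively ranked with empty kernel, and let $\alpha\ge1$. Then
$$\mathcal S\in\mathbf{Lim}_\alpha\mathbf{Mex}^a\iff \mathrm{ht}(\mathcal S)\cdot\omega\le\omega\cdot\alpha.$$

PROOF. Let $\delta$ be the degree, so that $\mathrm{ht}(\mathcal S)\cdot\omega=\omega^{\delta+1}$. Both sides hold if $\delta=0$. Suppose $\delta>0$.

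($\Leftarrow$) In the notation of Lemma 3, approximate $B_\delta(n)$ by $m_s(b_s(n))$. The term
$$\omega^\delta u_s(n)+\pi_s(b_s(n))$$
never increases, and it drops whenever the approximation changes. It has the form $\omega\cdot\gamma_s$, where $\gamma_s<\alpha$ is computable from $n$ and $s$. After an initial step with counter $\alpha$, use $\gamma_s$ as the counter. By Theorem 1(a), $g(y)=2^{B_\delta(|y|+c)+1}$ witnesses $\mathcal S\in\mathbf{Lim}_\alpha\mathbf{Mex}$.

($\Rightarrow$) Suppose $\omega\cdot\alpha<\omega^{\delta+1}$, and let $\mathbf M$ and $g$ witness membership. Let $y_0,\dots,y_r$ be the successive approximations to $g(2^{n+1})$. Let $\gamma_0>\dots>\gamma_r$ be the counter values at the times they appear. When $y_i$ appears, list the terms
$$\omega\gamma_i+y_i,\quad \omega\gamma_i+(y_i-1),\quad\dots,\quad\omega\gamma_i.$$

The whole list is descending, is computed from $n$, and lies below a fixed $\omega^\delta k$. It has more than $y_r$ entries. By Lemma 2,
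$$\mathrm{cost}_{\mathbf M}(n)\le g(2^{n+1})\le B_\delta(|n|+O(1)).$$
Since $|n|=O(\log n)$, this contradicts Theorem 1(b). ∎

For example, the monomial ideals in $m+2$ variables lie in $\mathbf{Lim}_{\omega^{m+1}}\mathbf{Mex}$ but not in $\mathbf{Lim}_{\omega^m}\mathbf{Mex}^a$. So, for the usual notations, the hierarchy of [CJS95, Theorem 13] is realized by counting variables. We also obtain the exact transfinite form of Chen's theorem.

**Corollary 3** Let $\alpha,\beta\ge1$. Every class identified by a machine counting down from $\beta$ lies in $\mathbf{Lim}_\alpha\mathbf{Mex}$ if and only if $\beta\cdot\omega\le\omega\cdot\alpha$.

PROOF. Let $\delta$ be the leading exponent of $\beta$. Sufficiency follows from Theorem 2(a) and the first half of the preceding proof. For necessity, apply Theorem 5 to the class of Theorem 4(a), which is identified by counting down from $\omega^\delta\le\beta$. ∎

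### 6.3 The effectiveness hypothesis

Every nonempty countable class of total functions is effectively ranked relative to some oracle. Our proofs relativize, with programs, learners and $B$ all using that oracle. So Theorem 1 describes *every* such class, relative to all sufficiently strong oracles.

Without an oracle, uniform computability alone is not enough. Let $\tau(x)$ be the least $s$ such that some $p$ with $|p|<|x|$ has $\varphi_p(0)=x$ and $\Phi_p(0)\le s$. If there is no such $p$, let $\tau(x)=\infty$. Consider all $f$ such that, with $x=f(0)$,
$$|x|\ge f(1)\ge f(2)\ge\cdots,$$
and $f$ is constant beyond position $\tau(x)$ whenever $\tau(x)$ is finite.

This class is uniformly computable. Its height is $\omega$, since there are strings of every length with $\tau(x)=\infty$.

If $\tau(x)=\infty$, then $|x|\le K(f)$, so $K(f)$ mind changes suffice. If $\tau(x)$ is finite, a machine that waits until position $\tau(x)+1$ needs no mind change. Apply Lemma 1 to both machines, and switch to the second if $\tau(x)$ turns out to be finite. The resulting cost is $n+O(\log n)$, although the height is infinite.

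## 7 Further Generalizations: Positive Data

For languages, mind changes no longer measure the price, since one grammar can follow an increasing chain of conjectures. The same scale nevertheless applies, with a different rank.

A *text* for $L$ lists the elements of $L$, with pauses allowed. A learner must converge, on every text for $L$, to some $p$ with $W_p=L$ [Gol67]. Let $K(L)$ be the least length of such a $p$. Cost is defined as before, taking the supremum over texts as well.

Let $\mathcal L=\{L_0,L_1,\dots\}$ be uniformly decidable and listed without repetition. We assume that a finite *tell-tale* $T_j\subseteq L_j$ can be computed from $j$. This means that no $L\in\mathcal L$ satisfies $T_j\subseteq L\subsetneq L_j$ [Ang80]. If finite sets $V_s$ increase to $L_h$, then the least $j\le s$ with $T_j\subseteq V_s\subseteq L_j$ converges to $h$. We call this $j$ the *tell-tale guess*.

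The following game resembles the on-line chain partition games of [Fel97].

**Definition 6** For $\mathcal X\subseteq\mathcal L$, a finite set $E$ and $k\in N$, the game $G(\mathcal X,E,k)$ starts with the sample $E$ and $k$ empty *boxes* $F_1,\dots,F_k$. Each round has three moves.

1. Teacher names an $L\in\mathcal X$ containing the sample.
2. Student chooses a box $F_i\subseteq L$ and extends the sample to a finite subset of $L$.
3. Teacher extends $F_i$ to a finite subset of $L$.

Extensions need not be proper. A player who cannot move loses, and Student wins all infinite plays.

The game is open for Teacher, and hence determined.

Put $\mathcal X_0=\mathcal L$. Let $\mathcal X_{\gamma+1}$ consist of those $L\in\mathcal X_\gamma$ such that Teacher wins $G(\mathcal X_\gamma,E,k)$ for all finite $E\subseteq L$ and all $k$. Take intersections at limits. The languages never removed form the kernel $\mathcal X_\infty$.

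For $L\in\mathcal X_\gamma\setminus\mathcal X_{\gamma+1}$, define its *text rank* to be $\omega\gamma+k$, where $k$ is least such that Student wins $G(\mathcal X_\gamma,E,k+1)$ for some finite $E\subseteq L$. If the kernel is empty, the height is the least ordinal above all text ranks. The degree is then defined as in Definition 4.

The definitions give the following fact.

> (∗) If $L$ has text rank at least $\omega\gamma+k$ and $E\subseteq L$ is finite, then Teacher wins $G(\mathcal X_\gamma,E,k)$. If $L\in\mathcal X_\infty$, Teacher wins $G(\mathcal X_\infty,E,k)$ for every finite $E\subseteq L$ and every $k$.

Call $\mathcal L$ *effectively text-ranked* if the appropriate condition below holds.

- For ordinal degree: from $j$ one can compute the term $\omega\gamma_j+k_j$ for the text rank of $L_j$, a finite $E_j\subseteq L_j$, and a winning strategy for Student in $G(\mathcal X_{\gamma_j},E_j,k_j+1)$. Also, Teacher has uniformly computable winning strategies in (∗).
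- For degree $\infty$: Teacher has uniformly computable winning strategies in the second half of (∗).

Every countably infinite family with finite tell-tales meets all these assumptions relative to some oracle.

**Theorem 6** Theorem 1, with $a=0$, holds for learning effectively text-ranked families from text.

PROOF. (a) For degree $\infty$, output a grammar for the tell-tale guess. Its limit is independent of the text, and can be computed in the limit from any grammar for the target. Apply (1).

For ordinal degree, we associate a process with each program $p$. Let $V_s$ be the part of $W_p$ enumerated by stage $s$. At stage $s$ the process performs the first applicable action.

1. Suppose some $j\le s$ has $E_j\subseteq V_s$, and either no index is active or $\gamma_j$ is smaller than for the active index. Activate the least such $j$. Abandon the old play, and start $G(\mathcal X_{\gamma_j},E_j,k_j+1)$ with new boxes. Student follows the winning strategy.
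2. Suppose a round is open for $L_h$. If $V_s\subseteq L_h$, add $L_h\cap[0,s]$ to the chosen box. Otherwise close the round, treating the present content of that box as Teacher's third move.
3. Suppose the tell-tale guess $h$ is a legal move for Teacher, and Student's reply has its sample inside $V_s$. Make these two moves, opening a round for $L_h$.

The sample of the current play always lies in $V_s$.

Suppose $W_p=L_h$. If $E_j\subseteq L_h$, then $L_h\notin\mathcal X_{\gamma_j+1}$, so $\gamma_j\ge\gamma_h$. Since $E_h$ eventually appears, the last play takes place in $\mathcal X_{\gamma_h}$.

In that play, every round for another language closes, by the tell-tale property. The guess converges to $h$. While no round is open, Student's reply to $L_h$ is fixed, and its sample eventually appears in $V_s$. So a round for $L_h$ is eventually opened and stays open forever.

For arbitrary $p$ and $h$, there are finitely many plays, and each has at most one round for $L_h$. Hence the statement "process $p$ has an open round for $L_h$ at stage $s$" has a limiting truth value. If this value is true, one fixed box enumerates $L_h$.

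The learner computes the tell-tale guess $h$ from its own text. It finds the least $p\le s$ whose process has an open round for $L_h$, and outputs a grammar for the box in use. This converges to a correct grammar, with $|p|\le K(L_h)$.

The grammar is specified by $p$ and the serial number of the box. Label the boxes created on activating $j$ by $\omega\gamma_j+k_j,\dots,\omega\gamma_j$. In order of creation, the labels form a descending sequence computed from $p$. So the serial number is bounded by a constant if $\delta=0$, and by Lemma 2 otherwise. The calculation in Theorem 2(a) finishes the proof.

(b), (c) We prove the analogue of Lemma 4, with the same seeds. Maintain a finite committed set $E$ and a play with one box $F_p$ for each $|p|\le m_s$. The play takes place in $\mathcal X_\gamma$, where $\omega\gamma=\pi_s$, or in $\mathcal X_\infty$. Teacher follows a winning strategy, and the target $L$ is the language Teacher last named.

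Start a new play from $E$ at the outset, with $E=\emptyset$, and whenever $\pi_s$ or $m_s$ changes. Fact (∗) supplies the strategy. For ordinal degree, it applies initially because the height is at least $\omega^\delta$. It applies later because the old target contains $E$ and has text rank at least the old $\pi_s$, which exceeds the new value plus any finite number.

At stage $s$, look for a box $F_p\subseteq L$ such that Teacher's reply to Student's move $(F_p,E)$ has already been enumerated into $W_p$. If there is one, make these moves and let Teacher name the next target. Otherwise, if the stage is signalled, add $L\cap[0,s]$ to $E$. We always have $F_p\subseteq W_p$.

There are finitely many plays. Each has finitely many rounds, since Teacher's strategy wins. So the target stabilizes at some $L$.

With infinitely many signals, the committed sets enumerate $L$. With finitely many, $E$ stabilizes, and no $|p|\le m$ has $W_p=L$. Indeed, for such a $p$ the move $(F_p,E)$ would be legal, Teacher's reply would eventually appear in $W_p$, and another round would be played.

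The proof of Theorem 3 now applies. In place of the graph of the target, use the text that lists $x$ at position $x$ if $x\in L$, and pauses otherwise.

(d) The relation $W_p=L_h$ is $\Pi_2$, so a high oracle decides it in the limit. Output the least $p$ that currently appears correct for the tell-tale guess. ∎

As an example, consider the ideals of $\mathbb Q[x_1,\dots,x_k]$. Student wins with one box, by adding generators of the named ideal to the sample: every later ideal then contains the box. So this family has degree $0$, and is learnable from text within an additive constant of minimal grammar length. Its mind change complexity is nevertheless $\omega^k$ [SV01].

We leave two questions open. Does every uniformly computable class of functions, effectively ranked or not, have a learner whose cost is optimal up to a constant shift of the argument? Which growth rates occur as optimal costs of such classes?
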